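# Identification of Categorial Grammars with an Optimal Bound on Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa (1996) proved that the classical categorial grammars with at most $k$ types per symbol can be identified in the limit from positive strings. We determine exactly how much revision this requires. For every $k\ge 1$ and every alphabet of $s\ge 2$ symbols, the ordinal mind change complexity of the class is
$$\omega^{(k-1)s+1}\cdot(s-1).$$
A computable, consistent, prudent and set-driven learner attains this bound, and no learner, computable or not, attains a smaller one. The exponent is thus governed by lexical ambiguity alone. For rigid grammars the complexity is only $\omega\cdot(s-1)$. The upper bound rests on an interpretation of the degree of a rigid grammar as the dimension of a space of Parikh vectors.

**Key words:** categorial grammar, identification in the limit, lexical ambiguity, mind change complexity, ordinal, Parikh vector.

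## 1. Introduction

A learner who acquires a grammar from examples alone must be prepared to withdraw her guesses. Gold's (1967) criterion of identification in the limit asks that she eventually settle on a correct grammar, but it places no limit on the revisions that come first. A theorem stating that a class of grammars is learnable therefore does not say how hard the class is to learn, or which features of the grammars make it hard.

For most interesting classes no fixed number of revisions suffices. Freivalds and Smith (1993) proposed counting with ordinals: the learner holds an ordinal and must lower it whenever she changes her mind. With the bound $\omega$, she must commit to a finite budget at her first revision. With $\omega\cdot n$, she may choose a finite budget $n$ times. With $\omega^2$, she may choose $n$ itself after seeing some data, and each further power of $\omega$ permits another layer of postponement. The least ordinal that suffices is the *mind change complexity* of the class.

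Kanazawa (1996) showed that the $k$-valued classical categorial grammars, those assigning at most $k$ types to each symbol, are learnable from strings. His proof goes through finite elasticity and König's Lemma, and states no bound on mind changes. Later work has examined other rule systems (Béchet and Foret 2003, Moreau 2005) and the time needed to find a consistent grammar (Costa Florêncio and Fernau 2012).

Some ordinal bound follows from general theory. Ambainis, Jain and Sharma (1999) and Akama (2011) connect finite elasticity with such bounds. Jain and Sharma (1997) obtain the bound $\omega^n$ for unions of $n$ pattern languages, with similar results for length-bounded elementary formal systems of $n$ clauses. A $k$-valued grammar over $s$ symbols can be converted into a context-free grammar with fewer than $2ks$ rules (Kanazawa 1996, Proposition 79), so this route gives a power of $\omega$ with exponent about $2ks$. The closest result specific to categorial grammars that we know is due to Seginer (2002). For *rigid* (1-valued) grammars over two symbols, he shows that two strings confine the target to a finite, efficiently computable set of grammars. This is essentially the case $k=1$, $s=2$ of our upper bound.

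In this paper we prove that the exact complexity is $\omega^{(k-1)s+1}\cdot(s-1)$ for all $k\ge1$ and $s\ge2$. The number $(k-1)s$ counts the type assignments beyond the first one for each symbol. The first assignments contribute only to the coefficient. In particular, for rigid grammars the exponent is 1, however large the alphabet.

The upper bound uses the unification algorithm of Buszkowski and Penn (1990) and Kanazawa's Key Lemma on degrees. The new ingredient is a dimension formula, which allows the learner to disregard all grammars whose degree lies outside an interval of length $(k-1)s$. The lower bound is an explicit chain of languages whose grammars, for $k\ge2$, use every available type assignment.

## 2. Preliminaries

### 2.1. Learning with an Ordinal Counter

Fix a finite alphabet $\Sigma$. A *text* for a non-empty language $L\subseteq\Sigma^+$ is an infinite sequence whose set of members is $L$. A *learner* is a partial function $\varphi$ from non-empty finite sequences of strings to grammars. It *learns* a class $\mathcal G$ if, on every text for a language $L$ generated by a member of $\mathcal G$, its outputs are eventually defined and equal to a single grammar in $\mathcal G$ that generates $L$.

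A non-empty finite sequence or set of strings is *admissible* if some grammar in $\mathcal G$ generates all its members. A learner is *consistent* if on every admissible sequence it outputs a grammar generating all members of that sequence. It is *set-driven* if its output depends only on the set of strings received. It is *prudent* if it only conjectures languages that it learns.

DEFINITION 1 (after Freivalds and Smith). A learner $\varphi$ for $\mathcal G$ has *mind change bound* $\theta$ if there is a function $\kappa$, the *counter*, from admissible sequences to ordinals $\le\theta$ with the following property. Whenever $\sigma$ is an initial segment of $\tau$, we have $\kappa(\tau)\le\kappa(\sigma)$, and the inequality is strict if $\varphi(\sigma)$ and $\varphi(\tau)$ are defined and different.

The counters we construct take values below $\omega^\omega$, represented in Cantor normal form.

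### 2.2. Classical Categorial Grammars

#### 2.2.1. *Basic Definitions*

The *primitive types* are a constant $t$ and countably many *variables*. If $A$ and $B$ are types, so are $B/A$ and $A\backslash B$. A *grammar* $G$ is a finite set of *entries* $c\mapsto A$, where $c$ is a symbol and $A$ is a type. Strings receive types by three rules:

- $c$ has type $A$ if $c\mapsto A$ is an entry;
- $uv$ has type $B$ if $u$ has type $B/A$ and $v$ has type $A$;
- $uv$ has type $B$ if $u$ has type $A$ and $v$ has type $A\backslash B$.

The language $\mathrm L(G)$ consists of the strings of type $t$. A derivation of type $t$ is a *parse tree*. Erasing its types, while keeping its symbols and the rule used at each node, leaves a *functor-argument structure*. The set of these structures is $\mathrm{FL}(G)$.

We write $\mathrm{dom}(G)$ for the set of symbols with an entry, $\mathrm{Tp}(G)$ for the set of subtypes of assigned types, and $\mathrm{Var}(G)$ for the set of variables among them. A member of $\mathrm{Tp}(G)$ is *useless* if it labels no node of any parse tree.

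Let $B|A$ stand for either $B/A$ or $A\backslash B$. If $C=(\cdots(B|A_1)|\cdots)|A_n$ with $n\ge0$, then $B$ is a *head subtype* of $C$. Following the functors down from the root of a derivation gives a familiar description of the strings of each type.

LEMMA 2. *A string has type $B$ if and only if it is obtained from a symbol $c$ with an entry $c\mapsto(\cdots(B|A_1)|\cdots)|A_n$, $n\ge0$, by attaching strings of types $A_n,\dots,A_1$ in turn, each on the side indicated by its slash.*

#### 2.2.2. *Statement of the Result*

A grammar is *$k$-valued* if each symbol has at most $k$ entries. Let $\mathcal G_k$ be the class of $k$-valued grammars over $\Sigma$. Their languages are also called $k$-valued. Throughout,
$$s=|\Sigma|\ge2,\qquad e=(k-1)s,\qquad \theta=\omega^{e+1}\cdot(s-1).$$

THEOREM 3 (Main Theorem). *Let $k\ge1$.*

(i) *$\mathcal G_k$ is learned with mind change bound $\theta$ by a computable, consistent, prudent and set-driven learner with a computable counter.*

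(ii) *No learner for $\mathcal G_k$ has a mind change bound smaller than $\theta$. This holds even if the learner and the counter need not be computable, and even if only changes of the conjectured language are counted.*

Part (ii) is proved in Section 4. Part (i) is proved in Section 5, using the results of Section 3.

## 3. Candidate Grammars and Their Degrees

### 3.1. Minimal Candidates

Following Kanazawa, we represent $k$-valued grammars by rigid grammars over a larger alphabet. Let $\Upsilon=\Sigma\times\{1,\dots,k\}$, and let $\pi\colon\Upsilon\to\Sigma$ be the projection. For a rigid grammar $H$ over $\Upsilon$, let $\pi H$ be the result of replacing each entry $c\mapsto A$ by $\pi(c)\mapsto A$. The grammars $\pi H$ are exactly the members of $\mathcal G_k$. We write
$$\mathrm L_\pi(H)=\mathrm L(\pi H)=\pi(\mathrm L(H)).$$

Grammars that differ by a renaming of variables are identified. For rigid grammars, $H\sqsubseteq H'$ means that some substitution of types for variables turns $H$ into a subset of $H'$. This is a partial order, and it implies $\mathrm L(H)\subseteq\mathrm L(H')$ (Kanazawa 1996, Section 3). It is decidable by term matching. The *degree* of $H$ is
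$$d(H)=|\mathrm{dom}(H)|-|\mathrm{Var}(H)|.$$
We use two published results.

PROPOSITION 4 (Buszkowski and Penn 1990; Kanazawa 1996, Propositions 31 and 41 and Corollary 36). *There is an algorithm which, given a finite set $S$ of functor-argument structures, either reports failure or returns a rigid grammar $\mathrm{RG}(S)$ without useless types. For every rigid $H$, we have $S\subseteq\mathrm{FL}(H)$ if and only if $\mathrm{RG}(S)$ exists and $\mathrm{RG}(S)\sqsubseteq H$.*

LEMMA 5 (Kanazawa 1996, Lemma 49). *If $H$ and $H'$ are distinct rigid grammars without useless types and $H\sqsubseteq H'$, then $d(H)<d(H')$.*

DEFINITION 6. For a non-empty finite $D\subseteq\Sigma^+$, let $\mathcal M(D)$ be the set of $\sqsubseteq$-minimal grammars among the rigid grammars $H$ over $\Upsilon$ with $D\subseteq\mathrm L_\pi(H)$. Its members are the *candidates* for $D$.

LEMMA 7. *The set $\mathcal M(D)$ is finite and computable from $D$, and its members have no useless types. Every rigid $H$ with $D\subseteq\mathrm L_\pi(H)$ satisfies $H_0\sqsubseteq H$ for some $H_0\in\mathcal M(D)$.*

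*Proof.* There are finitely many ways to choose, for each $w\in D$, one structure over $\Upsilon$ whose string of leaves projects to $w$. Apply RG to each such choice, and collect the outputs in a set $\Psi$. By Proposition 4, each $H\in\Psi$ satisfies $D\subseteq\mathrm L_\pi(H)$, and every rigid grammar with this property lies above a member of $\Psi$. Hence $\mathcal M(D)$ is the set of minimal elements of $\Psi$. ∎

### 3.2. Degree as a Dimension

The *Parikh vector* of a string lists the number of occurrences of each symbol. The count invariant of van Benthem (1991) gives, for each variable, a linear equation satisfied by the Parikh vectors of all sentences. We show that for a rigid grammar without useless types these equations are independent and imply all others. Linear equations on symbol counts have also been used to learn very simple grammars (Yokomori 2003, Yoshinaka 2009).

LEMMA 8 (Dimension Lemma). *Let $H$ be a non-empty rigid grammar over $\Upsilon$ without useless types. The Parikh vectors of $\mathrm L(H)$ span a subspace of $\mathbb Q^\Upsilon$ of dimension $d(H)$, and a basis of this subspace is computable from $H$.*

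*Proof.* A *weight* is a function $\lambda\colon\mathrm{dom}(H)\to\mathbb Q$, extended additively to strings. Let $N$ be the space of weights that vanish on $\mathrm L(H)$. The span in question is the annihilator of $N$ in $\mathbb Q^{\mathrm{dom}(H)}$. It therefore suffices to give an explicit isomorphism from $\mathbb Q^{\mathrm{Var}(H)}$ onto $N$.

Given $\mu\colon\mathrm{Var}(H)\to\mathbb Q$, extend it to $\mathrm{Tp}(H)$ by
$$\mu(t)=0,\qquad \mu(B|A)=\mu(B)-\mu(A).\tag{1}$$
Put $\lambda_\mu(c)=\mu(A)$, where $c\mapsto A$ is the entry for $c$. By induction on derivations, every string of type $A$ has $\lambda_\mu$-weight $\mu(A)$. Thus $\lambda_\mu\in N$. The map $\mu\mapsto\lambda_\mu$ is linear. It is injective because every variable of $H$ is the type of some string.

For surjectivity, let $\lambda\in N$ and $A\in\mathrm{Tp}(H)$. Since $A$ labels a node of a parse tree, some string has type $A$, and there are strings $u,v$ such that $uwv\in\mathrm L(H)$ for every $w$ of type $A$. All such $w$ therefore have the same weight $-\lambda(uv)$. Call this value $\mu(A)$.

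Clearly $\mu(t)=0$. If $B|A\in\mathrm{Tp}(H)$, then joining a string of type $B|A$ with one of type $A$ gives a string of type $B$, so $\mu(B)=\mu(B|A)+\mu(A)$. Hence $\mu$ satisfies (1). Finally, an entry $c\mapsto A$ gives $\lambda(c)=\mu(A)$, so $\lambda=\lambda_\mu$. ∎

DEFINITION 9. The *rank* $r(H)$ is the dimension of the subspace of $\mathbb Q^\Sigma$ spanned by the Parikh vectors of $\mathrm L_\pi(H)$.

Unlike the degree, the rank depends only on $\mathrm L_\pi(H)$, and it is monotone under inclusion of these languages.

COROLLARY 10. *The rank of a candidate $H$ is computable, and*
$$d(H)-e\ \le\ r(H)\ \le\ \min(d(H),s).$$

*Proof.* The projection $\pi$ induces a linear surjection $\mathbb Q^\Upsilon\to\mathbb Q^\Sigma$, whose kernel has dimension $ks-s=e$. It maps the space of Lemma 8 onto the space of Definition 9. ∎

LEMMA 11. *If $|D|\ge2$, every candidate $H$ for $D$ has $d(H)\ge2$.*

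*Proof.* For $B\in\mathrm{Tp}(H)$, let $n_B$ be the number of entries $c\mapsto B$ plus the number of types of the form $B|A$ in $\mathrm{Tp}(H)$. Since $B$ is not useless, $n_B\ge1$. There are $|\mathrm{Tp}(H)|-|\mathrm{Var}(H)|-1$ non-primitive types in $\mathrm{Tp}(H)$, so
$$\sum_B(n_B-1)=d(H)-1.$$
If $d(H)\le1$, every $n_B$ equals 1. The type of a node then determines how the node is expanded, so $H$ has only one parse tree. This contradicts $|D|\ge2$. ∎

## 4. Long Chains of $k$-Valued Languages

### 4.1. Chains and Counters

A *$\theta$-chain* is a family $(L_\alpha)_{\alpha<\theta}$ of non-empty languages such that $L_\alpha\subsetneq L_\beta$ whenever $\beta<\alpha$. The following argument is standard; see Luo and Schulte (2006) for a general form.

LEMMA 12. *If there is a $\theta$-chain of $k$-valued languages, then Theorem 3(ii) holds.*

*Proof.* Let $\varphi$ learn $\mathcal G_k$, with a counter $\kappa$ that drops whenever the conjectured language changes. We show by induction on $\alpha$ that $\kappa(\sigma)\ge\alpha$ whenever $\sigma$ is drawn from $L_\alpha$ and $\varphi(\sigma)$ generates $L_\alpha$.

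For $\beta<\alpha$, extend $\sigma$ to a text for $L_\beta$. On some longer initial segment $\tau$ of this text, $\varphi$ conjectures $L_\beta$. Hence $\kappa(\sigma)>\kappa(\tau)\ge\beta$, which completes the induction.

Such a $\sigma$ exists for every $\alpha<\theta$, and $\theta$ is a limit ordinal. So no ordinal below $\theta$ bounds $\kappa$. ∎

For sequences of types $\Gamma=A_1\dots A_m$ and $\Delta=D_1\dots D_n$, we write
$$\langle\Gamma;B;\Delta\rangle=A_m\backslash\bigl(\cdots\backslash\bigl(A_1\backslash((\cdots(B/D_n)/\cdots)/D_1)\bigr)\bigr).$$
A symbol of this type yields $B$ when it has $\Gamma$ on its left and $\Delta$ on its right. Either sequence may be empty.

### 4.2. The Case $k=1$

Here $\theta=\omega\cdot(s-1)$. Write $\Sigma=\{a,c_0,\dots,c_{s-2}\}$ and $Y=t/t$. For $\alpha=\omega\cdot j+n$ with $0\le j\le s-2$, take the rigid grammar
$$a\mapsto Y,\qquad c_j\mapsto\langle Y^n;t;\,\rangle,\qquad c_i\mapsto t\quad(i>j),$$
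where $Y^n$ is a sequence of $n$ copies of $Y$. By Lemma 2, only $a$ has type $Y$, and the language is
$$L_\alpha=a^*a^nc_j\ \cup\ \bigcup_{i>j}a^*c_i.$$
These languages form a $\theta$-chain.

### 4.3. The General Case

Let $k\ge2$, so that $e\ge2$. Put $p=s-2$, write $\Sigma=\{a,b,c_0,\dots,c_{p-1}\}$, and let
$$f=a\,c_0\cdots c_{p-1}.$$
The strings $f,b,c_0,\dots,c_{p-1}$ begin with different symbols, so a concatenation of them factors uniquely. Until Section 4.3.3 we treat them as single letters. In particular, an "occurrence of $c_i$" means one outside $f$.

#### 4.3.1. *Trees and Patterns*

Let $T$ be the least set with $b\in T$ and $fTT\subseteq T$. Its members are binary trees in Polish notation, and we call them *trees*. We use the following standard properties of this notation.

- No tree is a proper prefix of another.
- Every tree is uniquely of the form $f\tau_0f\tau_1\cdots f\tau_{m-1}b$, with $m\ge0$ and $\tau_i\in T$. We call the $\tau_i$ its *items*.
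- The suffixes of this tree that are trees are $f\tau_i\cdots f\tau_{m-1}b$, for $0\le i\le m$.
- A tree begins with at least $n$ letters $f$ if and only if it belongs to $f^nT^{n+1}$.

A *pattern* is a string of letters and occurrences of a placeholder $X$. For a language $Q$, let $P[Q]$ be the set of strings obtained from the pattern $P$ by replacing each $X$, independently, by a member of $Q$. For $v\in\mathbb N^q$ and $z\in\{X,b\}$, define
$$K(z,v)=fz\ f^{v_1+1}X^{v_1+1}\cdots f^{v_q+1}X^{v_q+1}.$$
Let $y(v)$ be the string obtained from $K(b,v)$ by putting $b$ for every $X$. Between vectors, $\ge$ denotes the componentwise order.

LEMMA 13. *Let $u,v\in\mathbb N^q$.*

(i) *The set $K(z,v)[T]\,T$ consists of the trees with at least $q+1$ items such that $\tau_i$ begins with at least $v_i$ letters $f$ for $1\le i\le q$, and $\tau_0=b$ if $z=b$. In particular, for $\tau\in T$, the tree $y(u)\tau$ belongs to this set if and only if $u\ge v$.*

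(ii) *Suppose $b\in Q$ and $fQQ\subseteq Q$. If $u\ge v$ and $z'\in\{X,z\}$, then $K(z,u)[Q]\subseteq K(z',v)[Q]$.*

*Proof.* For (i), read each block $f^{v_i+1}X^{v_i+1}$ as $f$ followed by an item in $f^{v_i}T^{v_i+1}$. In $y(u)\tau$ this item is $f^{u_i}b^{u_i+1}$. For (ii), use $b\in Q$ and
$$f^{n+1}Q^{n+1}=f^n(fQQ)Q^{n-1}\subseteq f^nQ^n\qquad(n\ge1).\quad∎$$

We also use the usual generators of a lexicographic final segment of $\mathbb N^q$. For $1\le l\le q$, put
$$u^{(l)}=(u_1,\dots,u_{l-1},u_l+1,0,\dots,0).$$
Then
$$u\not\ge u^{(l)}\quad\text{for every }l.\tag{2}$$
If $v$ precedes $u$ lexicographically, with the first difference at position $g$, then
$$u^{(l)}=v^{(l)}\ \ (l<g),\qquad u^{(l)}\ge v^{(g)}\ \ (l\ge g),\qquad u\ge v^{(g)}.\tag{3}$$

#### 4.3.2. *The Chain*

Fix a list $o_1,\dots,o_e$ in which each symbol of $\Sigma$ occurs $k-1$ times, with the occurrences of $b$ last. These symbols will carry the additional entries. Let $z_l=b$ if $o_l=b$, and $z_l=X$ otherwise. Also let $z_0=X$. Then $z_1=X$, $o_e=b$, and
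$$z_g\in\{X,z_l\}\quad\text{whenever }g\le l.\tag{4}$$

The ordinals below $\theta$ correspond to the pairs $(j,u)$ with $0\le j\le p$ and $u\in\mathbb N^{e+1}$, ordered lexicographically.

DEFINITION 14. The language $L_{j,u}$ is defined as follows.

(a) If $j=p$, write $u=(v,n,m)$ with $v\in\mathbb N^{e-1}$, and put
$$U=\bigcup_{l=1}^{e-1}K(z_l,v^{(l)})[T]\,T,\qquad W=K(b,v)\,K(X,v^{(1)})^n,\qquad V=W[T].$$
Then $L_{p,u}=V^*\,(U\cup V^{m+2}T)$.

(b) If $j<p$, then $L_{j,u}$ is the least language $Q$ such that $b\in Q$, $fQQ\subseteq Q$, and $P[Q]\subseteq Q$ for each of the following patterns $P$, whose vectors lie in $\mathbb N^{e+2}$:
$$
\begin{aligned}
P_l&=K\bigl(z_{l-1},(j,u^{(l)})\bigr)\,X\,c_j&&(1\le l\le e+1),\\
R_i&=K\bigl(X,(i,0,\dots,0)\bigr)\,X\,c_i&&(j<i<p).
\end{aligned}
$$

PROPOSITION 15. *The languages $L_{j,u}$ form a $\theta$-chain.*

*Proof.* They are clearly non-empty. Let $(j',u')$ precede $(j,u)$, and write $L$ and $L'$ for $L_{j,u}$ and $L_{j',u'}$. Primes mark the objects that define $L'$. We find a string $w\notin L$ such that $L\cup\{w\}\subseteq L'$.

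CASE 1. $j=p$. By Lemma 13(i), $U\subseteq T$ and $VT\subseteq K(b,v)[T]\,T\subseteq T$. Let $y$ be the string obtained from $W$ by putting $b$ for every $X$, and let $w=y^{m+1}b$. Then
$$L\cup\{w\}\subseteq U\cup VT\subseteq T.\tag{5}$$

The set $V$ is a product of prefix-free sets, so it is prefix-free. It contains $y$, and its members begin with $f$. Hence a prefix of $w$ that lies in $V^i$ must be $y^i$, with $i\le m+1$. So $w\in L$ would require $y^ib\in U$ for some $i\ge0$. But $b\notin U$. For $i\ge1$, the string $y^ib$ has the form $y(v)\tau$ with $\tau\in T$, and it is outside $U$ by Lemma 13(i) and (2). Thus $w\notin L$.

There are four possibilities for $(j',u')$.

- If $j'<p$, then $T\subseteq L'$, and (5) applies.
- If $j'=p$ and $v'$ precedes $v$, then (3), (4) and Lemma 13(ii) give $U\subseteq U'$ and $K(b,v)[T]\,T\subseteq U'$. Hence $U\cup VT\subseteq L'$, and (5) applies.
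- If $j'=p$, $v'=v$ and $n'<n$, then $U'=U$ and $V=V'Z^{n-n'}$, where $Z=K(X,v^{(1)})[T]$. Since $z_1=X$, we have $ZT\subseteq U\subseteq T$. Hence $VT\subseteq V'U\subseteq L'$, and (5) applies.
- If only the last coordinate differs, then $U'=U$, $V'=V$ and $m'<m$. We have $V^{m+2}T\cup\{w\}\subseteq V^{m+1}T\subseteq V^{m'+2}T$, so $L\cup\{w\}\subseteq L'$.

CASE 2. $j<p$. Let $\tau=y(j,u)\,b$, a tree with exactly $e+3$ items, and let $w=\tau c_j$.

Suppose $w\in L$. Each use of a pattern $P_l$ or $R_i$ introduces an occurrence of one of $c_0,\dots,c_{p-1}$. So the generation of $w$ uses exactly one pattern, this pattern is some $P_l$, and its placeholders are filled by trees. As $c_j$ is the last letter of $w$, some suffix of $\tau$ lies in $K(z_{l-1},(j,u^{(l)}))[T]\,T$. That suffix is a tree with at least $e+3$ items, so it is $\tau$ itself. Lemma 13(i) now gives $u\ge u^{(l)}$, contrary to (2). Thus $w\notin L$.

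Since $j'\le j<p$, the language $L'$ contains $b$, satisfies $fL'L'\subseteq L'$, and is closed under $R_i$ for all $i>j$. It remains to show that $L'$ contains $w$ and each $P_l[L']$.

- If $j'<j$, Lemma 13(ii) places all of these in $R_j[L']\subseteq L'$.
- If $j'=j$, let $g$ be the first position at which $u'$ and $u$ differ. For $l<g$ we have $P_l=P'_l$. By (3), (4) and Lemma 13(ii), the set $P'_g[L']\subseteq L'$ contains $w$ and each $P_l[L']$ with $l\ge g$. ∎

#### 4.3.3. *The Grammars*

We must generate these languages with only $k$ entries per symbol. Two devices make this possible. First, an entry can introduce a pattern while its full type serves, in other entries, as a name for its symbol. Second, the parameter $m$ of Definition 14(a) needs no entry of its own, because it can be stored in the type given to trees.

PROPOSITION 16. *Every $L_{j,u}$ is $k$-valued.*

*Proof.* We shall choose types $B,C_0,\dots,C_{p-1}$. Given these, put
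$$F=(B/B)/B,\qquad A=\langle\,;F;C_0\dots C_{p-1}\rangle.$$
Each symbol gets one *basic entry*:
$$a\mapsto A,\qquad b\mapsto B,\qquad c_i\mapsto C_i.$$
For a string $P$ over $f,X,a,c_0,\dots,c_{p-1}$, let $\widehat P$ be the sequence of types obtained by replacing these by $F,B,A,C_0,\dots,C_{p-1}$, respectively.

Let $o\in\Sigma$. Let $P$ be a pattern that begins with $f$ and contains $b$ exactly once if $o=b$, and not at all otherwise. Spell out its first $f$ as $ac_0\cdots c_{p-1}$, and write the result as $P^-oP^+$. Here the displayed $o$ is the unique $b$ if $o=b$, and lies within the spelled-out $f$ otherwise. To *attach $P$ to $o$ with result $E$* is to add the entry
$$o\mapsto\langle\widehat{P^-};E;\widehat{P^+}\rangle.$$
We attach one pattern to each of $o_1,\dots,o_e$, so the grammar is $k$-valued. In each case the condition on $b$ holds by the choice of the $z_l$ and because $o_e=b$.

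To apply Lemma 2, we must know which entries have a given type as a head subtype. Define the *stem* of a non-primitive type to be its smallest non-primitive head subtype. A type has the same stem as each of its non-primitive head subtypes.

CASE 1. $j=p$. Let the $C_i$ be distinct variables, let $Y=t/t$, and let $B=\langle Y^{m+2};t;\,\rangle$. For $1\le l<e$, attach $K(z_l,v^{(l)})X$ to $o_l$ with result $t$. Attach $W$ to $o_e=b$ with result $Y$. The stems are:

| entries | stem |
|---|---|
| basic entries of $a$ and $b$ | $Y\backslash t$ |
| entries attached to $o_1,\dots,o_{e-1}$ | $t/B$ |
| entry attached to $o_e$ | $t/t$ |

These three stems are distinct. Thus $A$ and $F$ are head subtypes only in the basic entry of $a$. The type $B$ is a head subtype only in the basic entries of $a$ and $b$, and $Y$ only in the entry for $W$. The variable $C_i$ is a head subtype only in the basic entry of $c_i$.

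By Lemma 2, the only strings of types $C_i$, $A$ and $F$ are $c_i$, $a$ and $f$, respectively. The strings of type $B$ therefore form $T$, and those of type $Y$ form $V$.

Strings of type $t$ arise in three ways. The basic entries of $a$ and $b$ give $V^{m+2}T$. The first $e-1$ attached entries give $U$. The last entry puts a member of $V$ in front of a string of type $t$. Hence the language is $V^*(U\cup V^{m+2}T)$.

CASE 2. $j<p$. Let $B=t$, so that $F=(t/t)/t$. For $i<j$, let the $C_i$ be distinct variables. Write $P_1=Q_jc_j$, and $R_i=Q_ic_i$ for $i>j$. For $i\ge j$, put
$$C_i=\langle\widehat{Q_i};t;\,\rangle.$$
Each $Q_i$ contains only $f$ and $X$, so this definition is not circular. For $1\le l\le e$, attach $P_{l+1}$ to $o_l$ with result $t$. The stems of the non-primitive assigned types are:

| entries | stem |
|---|---|
| basic entry of $a$ | $t/t$ |
| basic entries of $c_i$, $i\ge j$ | $F\backslash t$ |
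| attached entries | $t/C_j$ |

Again the three stems are distinct. Suppose that $C_i$ is a head subtype of $C_{i'}$, where $i,i'\ge j$. Then $Q_i$ is a prefix of $Q_{i'}$. Putting $b$ for $X$ turns both into trees, which must therefore be equal. Their items $\tau_1$ begin with exactly $i$ and $i'$ letters $f$, respectively, so $i=i'$.

Consequently each $C_i$, whether a variable or not, is a head subtype only in the basic entry of $c_i$. The types $A$ and $F$ are head subtypes only in the basic entry of $a$. As before, the only strings of types $C_i$, $A$ and $F$ are $c_i$, $a$ and $f$.

By Lemma 2, the set $Q$ of strings of type $t$ is the least set satisfying the following conditions. The basic entries of $b$ and $a$ give $b\in Q$ and $fQQ\subseteq Q$. The basic entries of the $c_i$ with $i\ge j$ give closure under $P_1$ and the $R_i$. The attached entries give closure under $P_2,\dots,P_{e+1}$. So $Q=L_{j,u}$. ∎

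Theorem 3(ii) follows from Lemma 12, Section 4.2, and Propositions 15 and 16.

## 5. An Optimal Learning Algorithm

### 5.1. The Learner

When a new string refutes a candidate, the candidates that replace it have higher degree. A learner that follows all candidates pays one power of $\omega$ for each possible increase in degree, which leads to the bound $\omega^{ks-1}$. For $s\ge3$ this exceeds $\theta$. Our learner instead ignores the candidates of high rank until all candidates of low degree have been refuted.

DEFINITION 17. For an admissible set $D$, put
$$\rho(D)=\min\bigl(\{s\}\cup\{d(H)\mid H\in\mathcal M(D)\}\bigr),$$
$$\mathcal A(D)=\{H\in\mathcal M(D)\mid r(H)\le\rho(D)\}.$$
The members of $\mathcal A(D)$ are the *active* candidates.

EXAMPLE 18. Let $k=1$, $\Sigma=\{a,b\}$ and $D=\{aab\}$. The grammar with $a\mapsto x$ and $b\mapsto x\backslash(x\backslash t)$ is a candidate of degree and rank 1, so $\rho(D)=1$. The grammar with $a\mapsto t/t$ and $b\mapsto t$ is also a candidate, but it has rank 2 and is inactive. It becomes active when $ab$ is added to $D$.

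LEMMA 19. *Let $D\subseteq D'$ be admissible.*

(i) *$\mathcal A(D)$ is non-empty, and its members satisfy $\rho(D)\le d(H)\le\rho(D)+e$.*

(ii) *$\rho(D)\le\rho(D')$.*

(iii) *If $\rho(D)=\rho(D')$, then for each $H'\in\mathcal A(D')\setminus\mathcal A(D)$ there is an $H\in\mathcal A(D)\setminus\mathcal A(D')$ with $d(H)<d(H')$.*

*Proof.* By Corollary 10, a candidate of least degree is active, and every active candidate has $d(H)\le r(H)+e\le\rho(D)+e$. With the definition of $\rho$, this gives (i).

For $H'\in\mathcal M(D')$, Lemma 7 supplies $H\in\mathcal M(D)$ with $H\sqsubseteq H'$. By Lemma 5, $d(H)\le d(H')$, which gives (ii).

In the situation of (iii), this $H$ satisfies $r(H)\le r(H')\le\rho(D)$, so $H\in\mathcal A(D)$. Hence $H\ne H'$, and $d(H)<d(H')$ by Lemma 5. Since $H'$ is minimal for $D'$, we have $H\notin\mathcal M(D')$. ∎

It remains to choose among the active candidates without testing inclusion between their languages. Fix a computable enumeration $w_1,w_2,\dots$ of $\Sigma^+$ and a computable linear order on grammars. The *$n$-signature* of $H$ is the string of $n$ bits whose $i$th bit is 1 exactly when $w_i\in\mathrm L_\pi(H)$. Call $H$ *exact* for $D$ if $\mathrm L_\pi(H)=D$.

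DEFINITION 20. Let $D$ be admissible. If some members of $\mathcal A(D)$ are exact for $D$, let $\mathcal B(D)$ consist of them. Otherwise let $\mathcal B(D)$ consist of the members of $\mathcal A(D)$ whose $|D|$-signature is lexicographically least. On any sequence whose set of members is $D$, the learner $\varphi_k$ outputs $\pi H$, where $H$ is the first element of $\mathcal B(D)$. On inadmissible input it is undefined.

Categorial grammars convert effectively into context-free grammars, for which membership and equality with a given finite set are decidable. With Lemma 7 and Corollary 10, this shows that $\varphi_k$ is computable. By construction it is consistent and set-driven, and all its outputs lie in $\mathcal G_k$.

### 5.2. The Counter

Define the *height* of $H\in\mathcal A(D)$ to be $\rho(D)+e-d(H)$. By Lemma 19(i), it lies between $0$ and $e$. Let $a_h(D)$ be the number of active candidates of height $h$. The middle terms of the following counter are the usual ordinal measure of a multiset (Dershowitz and Manna 1979).

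DEFINITION 21. For admissible $D$, let $\kappa(D)=\theta$ if $|D|=1$, and otherwise let
$$\kappa(D)=\omega^{e+1}\cdot(s-\rho(D))+\omega^e\cdot a_e(D)+\dots+\omega\cdot a_1(D)+|\mathcal A(D)|^2+|\mathcal B(D)|.$$
If $e=0$, the terms involving the $a_h$ are absent.

The function $\kappa$ is computable. If $|D|\ge2$, Lemma 11 gives $\rho(D)\ge2$, so $\kappa(D)<\theta$.

LEMMA 22. *If $D\subseteq D'$ are admissible, then $\kappa(D')\le\kappa(D)$. If equality holds, then each of $\rho$, $\mathcal A$ and $\mathcal B$ takes the same value at $D$ and at $D'$.*

*Proof.* We may assume $D\ne D'$. If $|D|=1$, then $\kappa(D')<\theta=\kappa(D)$. So let $|D|\ge2$, and use primes for values at $D'$. If $\rho'>\rho$, the leading coefficient drops. By Lemma 19(ii), we may therefore assume $\rho'=\rho$.

CASE 1. $\mathcal A'\ne\mathcal A$. By Lemma 19(iii), $\mathcal A\setminus\mathcal A'$ is non-empty. If $h$ is the greatest height of its members, the same lemma shows that every member of $\mathcal A'\setminus\mathcal A$ has height less than $h$.

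If $h\ge1$, then $a_h$ drops and all higher coefficients are unchanged. If $h=0$, then $\mathcal A'\subsetneq\mathcal A$, the coefficients $a_1,\dots,a_e$ are unchanged, and
$$|\mathcal A'|^2+|\mathcal B'|\le|\mathcal A'|\,(|\mathcal A'|+1)<|\mathcal A|^2.$$
Either way, $\kappa'<\kappa$.

CASE 2. $\mathcal A'=\mathcal A$. It suffices to show $\mathcal B'\subseteq\mathcal B$. The language of every active candidate contains $D'$, so none is exact for $D$. Thus $\mathcal B$ consists of the active candidates with least $|D|$-signature.

Let $H\in\mathcal B'$. If $H$ is exact for $D'$, its language is contained in that of every active candidate, so its $|D|$-signature is least. Otherwise its $|D'|$-signature is least, and hence so is its $|D|$-signature. In both cases $H\in\mathcal B$. ∎

THEOREM 23. *The learner $\varphi_k$ learns $\mathcal G_k$ with mind change bound $\theta$.*

*Proof.* The output is determined by $\mathcal B(D)$, so Lemma 22 shows that $\kappa$ is a counter for $\varphi_k$.

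Let $L$ be a non-empty $k$-valued language. Choose a non-empty finite $D_0\subseteq L$ with $\kappa(D_0)$ least. By Lemma 22, $\rho$, $\mathcal A$ and $\mathcal B$ are constant on the finite sets $D$ with $D_0\subseteq D\subseteq L$. So on every text for $L$ the learner converges to $\pi H^*$, where $H^*$ is the first member of $\mathcal B(D_0)$. Any $w\in L$ can be added to $D_0$ without changing $\mathcal A$, so
$$L\subseteq\mathrm L_\pi(H)\quad\text{for all }H\in\mathcal A(D_0).\tag{6}$$

Since $L$ is $k$-valued, Lemma 7 gives a candidate $H_0$ for $D_0$ with $\mathrm L_\pi(H_0)\subseteq L$. By (6), $\mathrm L_\pi(H_0)\subseteq\mathrm L_\pi(H^*)$, so $r(H_0)\le r(H^*)\le\rho(D_0)$. Thus $H_0$ is active, and (6) gives $\mathrm L_\pi(H_0)=L$.

If $L$ is finite, take $D=L$. Then $H_0$ is exact for $D$, so $H^*$ is exact as well, and $\mathrm L_\pi(H^*)=L$.

If $L$ is infinite, no member of $\mathcal A(D_0)$ is exact for a finite set. Suppose $w_i\in\mathrm L_\pi(H^*)\setminus L$, and take a finite $D$ with $D_0\subseteq D\subseteq L$ and $|D|\ge i$. The $|D|$-signature of $H_0$ is bitwise at most that of $H^*$, and differs from it at position $i$. This contradicts $H^*\in\mathcal B(D)$. Hence again $\mathrm L_\pi(H^*)=L$. ∎

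All outputs of $\varphi_k$ belong to the class that it learns, so it is prudent. This completes the proof of Theorem 3.

## 6. Discussion: The Cost of Lexical Ambiguity

Kanazawa (1996, Section 6) considers a learner who is told, for each occurrence of a word, which of its lexical entries is being used. Theorem 3 measures the value of this information. If each occurrence carries one of $k$ tags identifying its entry, the task is to learn a rigid grammar over $ks$ symbols, and its complexity is $\omega\cdot(ks-1)$. Without tags, the complexity is $\omega^{(k-1)s+1}\cdot(s-1)$. For ten words with two entries each, these ordinals are $\omega\cdot19$ and $\omega^{11}\cdot9$.

Sections 3 and 5 use only that $\pi\colon\Upsilon\to\Sigma$ is onto and that $e=|\Upsilon|-s$. They therefore apply unchanged when each symbol $c$ has its own limit $k_c\ge1$, and give the bound $\omega^{e+1}\cdot(s-1)$ with $e=\sum_c(k_c-1)$. Any number of unambiguous words can thus be added to the vocabulary without raising the exponent in this bound.

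For a one-symbol alphabet and $k\ge2$, the same learner has mind change bound $\omega^{k-1}$. Indeed, $\rho$ is then always 1, and Lemma 11 gives $a_e(D)=0$ once $|D|\ge2$. We do not claim that this bound is optimal. Nor does our theorem concern running time: the computation in Lemma 7 examines exponentially many analyses of the data.
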